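# A Short Proof of the Convergence Rate of Ridge Regression with Many Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence rate stated by De Mol, Giannone and Reichlin (2024) for ridge forecasts under an approximate factor model is derived by evaluating the normal equations at two points. No perturbation of eigenvalues or eigenvectors is involved. The original assumptions give the rate at a new observation, for any relative growth of the dimension and the sample size. The same rate holds in sample and at the forecast origin under a weak dependence condition. A counterexample shows that, at these dates, the original assumptions alone do not imply it.

*Keywords:* Ridge regression; Factor models; Forecasting; Principal components; High-dimensional time series

## 1. Introduction

This paper gives a short proof of the main theorem of De Mol et al. (2024), hereafter DGR. Their Theorem 1 concerns $n$ predictors observed over $T$ periods and driven by strong factors $F_t$, with an idiosyncratic covariance matrix of norm $O(n^{1-\alpha})$. It states that the ridge estimator with penalty $\lambda=n/\sqrt T$ approaches the optimal forecast $\gamma F_t$ at the rate

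$$
|X_t'\hat\beta_\lambda-\gamma F_t|=O_p\big(T^{-1/2}+n^{-\alpha/2}\big) \tag{1}
$$

along any path $n,T\to\infty$. This is also their rate for principal component (PC) regression.

Ridge regression (Hoerl and Kennard, 1970) was studied as an alternative to the PC forecasts of Stock and Watson (2002) by De Mol et al. (2008) and by Carrasco and Rossi (2016), with slower rates. DGR reach (1) through six lemmas and four propositions. They split the population and sample spectra, bound the angles between the resulting eigenspaces, and separately compare the population regression with the optimal forecast. Boot and Keijsers (2025) obtain the strong-factor rate under more specific assumptions, building on the PC theory of Bai and Ng (2023). Mourtada and Rosasco (2022) give an elementary analysis of ridge for independent data, but at the present penalty its bias term yields only $T^{-1/4}$.

Our proof rests on one identity. Evaluated at a fixed comparison vector, it shows that the ridge coefficients are small. Evaluated at the estimator, it shows that they reproduce the factors with the right weights. The same argument covers weaker factors, the subject of Proposition 2 of DGR.

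Several ingredients are known. Lemma 1, and the idea of exploiting a coefficient vector of norm $O(n^{-1/2})$, come from De Mol et al. (2008, 2024). The comparison vector underlies the risk bounds of Bing et al. (2021) and Bunea et al. (2022). Relative comparisons of regularized covariance matrices are standard (Caponnetto and De Vito, 2007; Hsu et al., 2014). What we add is the second use of the normal equations, in a norm that treats all paths $(n,T)$ at once.

One qualification is necessary. DGR do not specify how $X_t$ is related to the estimation sample. For a new observation, we prove (1) from their assumptions alone. For an arbitrary date on the same trajectory as the sample we do not, because that statement is false (Proposition 5). For such dates we prove the rate on average over long windows with no added assumption, and date by date under weak dependence. The main proof ends in Section 5, and these complements occupy Section 6.

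**Notations**

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $A\preceq B$ when $B-A$ is positive semidefinite. Constants do not depend on $n$ or $T$. All stochastic orders hold along every path $n,T\to\infty$. By Markov's inequality, $E\|Z\|^2\le a^2$ implies $\|Z\|=O_p(a)$.

## 2. General Setting

The sample consists of the pairs $(X_s,y_{s+h})$, $s=1,\dots,T$, with $X_s\in\mathbb R^n$ and a fixed horizon $h$. Put

$$
S=\frac1T\sum_{s=1}^T X_sX_s',\qquad S_{Xy}=\frac1T\sum_{s=1}^T X_sy_{s+h},
$$

and let $\Sigma$ and $\Sigma_{Xy}$ be their expectations. The ridge estimator is

$$
\hat\beta=\hat\beta_\lambda=(S+\lambda I)^{-1}S_{Xy},\qquad \lambda=n/\sqrt T. \tag{2}
$$

The first two assumptions are taken from Assumptions 1 and 4 of DGR.

**Assumption 1.** The process $(X_t,y_t)$ is stationary, $Ey_t^2$ is bounded, and each predictor $x_{it}$ has mean zero and variance one.

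**Assumption 2.** For some constant $K$ and all $n,T\ge1$, every entry of $S$ and of $S_{Xy}$ has variance at most $K/T$.

The third covers both of their models.

**Assumption 3.** We have $X_t=\Lambda F_t+\xi_t$, where $\Lambda$ is a non-random $n\times r$ matrix, $r$ is fixed, $E(F_tF_t')=I$, $E(\xi_tF_t')=0$ and $E(\xi_t\xi_t')=\Psi$. Moreover,

$$
\Sigma_{Xy}=\Lambda\gamma'+\Psi\theta, \tag{3}
$$

where $\|\gamma\|$ and $\tau=\|\Psi^{1/2}\theta\|$ are bounded. For constants $c,C>0$ and $0\le\delta<\alpha\le1$,

$$
\Lambda'\Lambda\succeq dI,\quad d=cn^{1-\delta},\qquad\qquad \Psi\preceq\psi I,\quad \psi=Cn^{1-\alpha}. \tag{4}
$$

The factor model is the case $\theta=0$, $\delta=0$. Note that $\Sigma=\Lambda\Lambda'+\Psi$ has trace $n$, so that $d\le n$ and $\operatorname{tr}\Psi\le n$.

The forecast error of a coefficient vector $w$ is

$$
X_t'w-\gamma F_t=F_t'(\Lambda'w-\gamma')+\xi_t'w. \tag{5}
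$$

For non-random $w$, its mean square is

$$
R(w)=\|\Lambda'w-\gamma'\|^2+\|\Psi^{1/2}w\|^2. \tag{6}
$$

Thus $R(\hat\beta)$ is the mean squared error at a new observation, given the sample. We compare $\hat\beta$ with

$$
b=\Lambda(\Lambda'\Lambda)^{-1}\gamma',\qquad\text{for which}\quad \Lambda'b=\gamma',\quad \|b\|\le\|\gamma\|/\sqrt d .
$$

## 3. Perturbation bounds for the covariance matrices

Let $N=S-\Sigma$ and $\kappa=1+\|N\|/\lambda$.

**Lemma 1.** *Under Assumption 2, $\kappa=O_p(1)$ and $\|S_{Xy}-\Sigma_{Xy}\|=O_p(\lambda/\sqrt n)$.*

**Proof.** Summing the variances of the entries gives $E\|N\|^2\le Kn^2/T=K\lambda^2$ and $E\|S_{Xy}-\Sigma_{Xy}\|^2\le Kn/T=K\lambda^2/n$. □

Next put $M=\Psi+\lambda I$ and $\mu=\psi+\lambda$. Since $0\preceq\Psi\preceq\psi I$,

$$
\lambda I\preceq M\preceq\mu I,\qquad \Psi\preceq(\psi/\mu)M. \tag{7}
$$

We use the norm $\|w\|_M=\|M^{1/2}w\|$ and its dual $\|w\|_*=\|M^{-1/2}w\|$.

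**Lemma 2.** *For every vector $w$,*

$$
\|(M+N)w\|_*\le\kappa\|w\|_M,\qquad \|(S+\lambda I)^{-1}w\|_M\le\kappa\|w\|_* .
$$

**Proof.** The first bound holds because $\|I+M^{-1/2}NM^{-1/2}\|\le\kappa$. For the second, $S\succeq0$ gives

$$
M\preceq\Sigma+\lambda I\preceq S+\kappa\lambda I\preceq\kappa(S+\lambda I),
$$

and hence $0\preceq M^{1/2}(S+\lambda I)^{-1}M^{1/2}\preceq\kappa I$. □

## 4. Convergence rates for large *n* and *T*

The following deterministic bound is the central step. Write

$$
e=S_{Xy}-\Lambda\gamma',\qquad q=\|e\|_*+\|\gamma\|\sqrt{\mu/d}.
$$

**Proposition 1.** *For every sample,*

$$
\|\hat\beta\|_M\le2\kappa^2q,\qquad
\|\Psi^{1/2}\hat\beta\|\le2\kappa^2q\sqrt{\psi/\mu},\qquad
\|\Lambda'\hat\beta-\gamma'\|\le3\kappa^3q\sqrt{\mu/d}. \tag{8}
$$

**Proof.** Since $S+\lambda I=\Lambda\Lambda'+M+N$, equation (2) gives, for every $w$,

$$
(S+\lambda I)(\hat\beta-w)+\Lambda(\Lambda'w-\gamma')=e-(M+N)w. \tag{9}
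$$

At $w=b$ the second term on the left vanishes. By Lemma 2 and $\|b\|_M\le\|\gamma\|\sqrt{\mu/d}$,

$$
\|\hat\beta\|_M\le\|b\|_M+\kappa\big(\|e\|_*+\kappa\|b\|_M\big)\le2\kappa^2q .
$$

This is the first bound, and (7) turns it into the second.

At $w=\hat\beta$ the first term on the left vanishes. By (4), (7) and Lemma 2,

$$
\sqrt{d/\mu}\,\|\Lambda'\hat\beta-\gamma'\|\le\|\Lambda(\Lambda'\hat\beta-\gamma')\|_*\le\|e\|_*+\kappa\|\hat\beta\|_M\le3\kappa^3q. \qquad\square
$$

It remains to insert the orders of magnitude.

**Proposition 2.** *Under Assumptions 1–3, $\sqrt{R(\hat\beta)}=O_p(\rho)$, where*

$$
\rho=\frac{n^\delta}{\sqrt T}+n^{(\delta-\alpha)/2}+\tau\min\Big(1,\frac{\sqrt T}{n^\alpha}\Big). \tag{10}
$$

*If $\xi_t$ is independent of the sample, then also $|X_t'\hat\beta-\gamma F_t|=O_p(\rho)$.*

**Proof.** By (3), (7) and Lemma 1, $\|e\|_*\le O_p(\sqrt{\lambda/n})+\tau\sqrt{\psi/\mu}$. As $\lambda/n\le\mu/d$, we get $q=O_p(\sqrt{\mu/d}+\tau\sqrt{\psi/\mu})$. Therefore

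$$
q\sqrt{\frac\mu d}=O_p\Big(\frac{\lambda+\psi}{d}+\tau\sqrt{\frac\psi d}\Big),\qquad
q\sqrt{\frac\psi\mu}=O_p\Big(\sqrt{\frac\psi d}+\frac{\tau\psi}{\mu}\Big). \tag{11}
$$

Both are $O_p(\rho)$, because $\tau$ and $\psi/d$ are bounded. The first claim follows from (6) and (8).

For the second, use (5). We have $\|F_t\|=O_p(1)$, and the conditional second moment of $\xi_t'\hat\beta$ given the sample is $\|\Psi^{1/2}\hat\beta\|^2$. □

**Remark.** The two-cluster model of DGR is a special case. There $\Sigma=V_1D_1V_1'+V_2D_2V_2'$ is an eigendecomposition with $D_1\succeq dI$ and $D_2\preceq\psi I$, and $\beta=\Sigma^{-1}\Sigma_{Xy}$ has components $\beta_j=V_jV_j'\beta$. Take

$$
\Lambda=V_1D_1^{1/2},\quad F_t=D_1^{-1/2}V_1'X_t,\quad \xi_t=V_2V_2'X_t,\quad \gamma'=\Lambda'\beta,\quad\theta=\beta .
$$

Then $\gamma F_t=X_t'\beta_1$ and $\tau^2=\operatorname{Var}(X_t'\beta_2)$. Their Proposition 2 states the rate $n^{3\delta/2}/\sqrt T+n^{(\delta-\alpha)/2}$. This follows from (10) whenever $\tau=O(n^{(\delta-\alpha)/2})$ or $T=O(n^{\alpha+3\delta/2})$.

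The last term of (10) comes from $\Sigma\beta_2$, which is missing from their equation (37), and it cannot be dropped. To see this, let $x_{it}=(f_t+u_{it})/\sqrt2$ with independent standard normal variables, and let $y_{t+h}=x_{1t}-x_{2t}$. Then $\beta_1=0$, while $\hat\beta\to\beta$ for fixed $n$ as $T\to\infty$. If $T$ grows fast enough with $n$, the error $X_t'(\hat\beta-\beta_1)$ therefore has a standard normal limit.

## 5. Convergence rates under a factor model

**Assumption 4.** Assumption 3 holds with $\delta=0$ and $\theta=0$.

The condition $\theta=0$ says that $y_{t+h}=\gamma F_t+v_{t+h}$ with $E(X_tv_{t+h})=0$. Assumption 4 is therefore implied by Assumptions 6 and 7 of DGR and their growth conditions on $\Lambda\Lambda'$ and $\Psi$. We do not need $\Psi$ to be invertible.

**Theorem 1.** *Under Assumptions 1, 2 and 4, with $\lambda=n/\sqrt T$ and along any path $n,T\to\infty$,*

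$$
\sqrt{R(\hat\beta)}=O_p\big(T^{-1/2}+n^{-\alpha/2}\big).
$$

*The point forecast satisfies (1) whenever $\xi_t$ is independent of the sample.*

**Proof.** Set $\delta=\tau=0$ in Proposition 2. Explicitly, $q=O_p(\sqrt{\mu/n})$, so that (8) reads

$$
\|\Lambda'\hat\beta-\gamma'\|=O_p(\mu/n)=O_p(T^{-1/2}+n^{-\alpha}),\qquad
\|\Psi^{1/2}\hat\beta\|=O_p(\sqrt{\psi/n})=O_p(n^{-\alpha/2}). \qquad\square
$$

## 6. Forecast dates that depend on the sample

The first term of (5) has the required order at every date. Dependence between $X_t$ and the sample can only affect $\xi_t'\hat\beta$. On average over a long window, it does no harm.

**Proposition 3.** *Under Assumptions 1, 2 and 4, for any non-random window of $P\ge T$ consecutive dates,*

$$
\frac1P\sum_t(X_t'\hat\beta-\gamma F_t)^2=O_p\big(T^{-1}+n^{-\alpha}+P^{-1/2}\big).
$$

*In particular, the root mean squared error has the rate (1) when $P\ge T^2$.*

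**Proof.** With $\Delta=\hat\beta-b$, the error is $X_t'\Delta+\xi_t'b$, and $E(\xi_t'b)^2=b'\Psi b=O(n^{-\alpha})$. Lemma 1 applied to the window gives

$$
\frac1P\sum_t(X_t'\Delta)^2\le\Delta'\Sigma\Delta+O_p(n/\sqrt P)\,\|\Delta\|^2 .
$$

Here $\Delta'\Sigma\Delta\le2R(\hat\beta)+2b'\Psi b$. By (7) and (8), $n\|\Delta\|^2=O_p(\mu/\lambda)=O_p(1+\sqrt T\,n^{-\alpha})$. The claim follows from Theorem 1 and $P\ge T$. □

Now fix a date $t$. For $m\ge0$, let $\mathcal G_m$ be generated by the sample pairs $(X_s,y_{s+h})$ with $|s-t|\ge m$.

**Assumption 5.** We have $\xi_t=\sum_{m\ge0}\zeta_m$, where $E(\zeta_m\zeta_m'\mid\mathcal G_m)\preceq c_m^2\Psi$ for constants $c_m\ge0$ with $\sum_m(1+m)c_m<\infty$.

This holds if $\xi_t$ is independent of $\mathcal G_m$ for one fixed $m$. It therefore covers independent or finitely dependent data at every date, in or out of sample.

It also holds at dates $t\ge T$, including the forecast origin $T+h$, for linear processes $\xi_t=\sum_{j\ge0}A_jz_{t-j}$ of the following kind. Each innovation $z_u$ has $E(z_uz_u')=I$ and is independent of the collection of pairs with $s+h<u$, and $A_jA_j'\preceq a_j^2\Psi$ with $\sum_j(1+j)|a_j|<\infty$. One takes $\zeta_{j+h+1}=A_jz_{t-j}$.

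The next proof uses the stability of ridge under deletion of observations, an idea found in Bousquet and Elisseeff (2002) and, for dependent data, in Mohri and Rostamizadeh (2010).

**Proposition 4.** *In Proposition 2 and Theorem 1, the independence of $\xi_t$ may be replaced by Assumption 5.*

**Proof.** Delete the terms with $|s-t|<m$ from $S$ and $S_{Xy}$, keeping the divisor $T$. Let $S_m$ be the resulting matrix and $\hat\beta_m$ the resulting ridge estimator, which is $\mathcal G_m$-measurable. Subtracting the normal equations gives

$$
(S_m+\lambda I)(\hat\beta-\hat\beta_m)=\frac1T\sum_{s\ \mathrm{deleted}}X_s(y_{s+h}-X_s'\hat\beta).
$$

Hence $\sqrt n\,\|\hat\beta-\hat\beta_m\|\le H_mB$, where

$$
H_m=\sum_{s\ \mathrm{deleted}}\Big(\frac{\|X_sy_{s+h}\|}{\sqrt n}+\frac{\|X_s\|^2}{n}\Big),\qquad B=\frac{1+\sqrt n\,\|\hat\beta\|}{\sqrt T}.
$$

Assumptions 1 and 2, the latter with $T=1$, bound $Ex_{is}^4$ and $E(x_{is}y_{s+h})^2$. Thus $EH_m^2=O(m^2)$. By (7), (8) and (11),

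$$
B\le\lambda/d+\sqrt{\mu/d}\,\|\hat\beta\|_M=O_p(\rho).
$$

Let $U_m=|\zeta_m'\hat\beta_m|/\|\Psi^{1/2}\hat\beta_m\|$, with $0/0=0$. Assumption 5 gives $EU_m^2\le c_m^2$ and $E\|\zeta_m\|^2\le nc_m^2$. Write $\zeta_m'\hat\beta=\zeta_m'\hat\beta_m+\zeta_m'(\hat\beta-\hat\beta_m)$ and use $\|\Psi\|\le n$ to obtain

$$
|\xi_t'\hat\beta|\le\|\Psi^{1/2}\hat\beta\|\sum_mU_m+B\sum_m\Big(U_m+\frac{\|\zeta_m\|}{\sqrt n}\Big)H_m .
$$

Both sums have bounded expectation by the Cauchy–Schwarz inequality. Therefore $\xi_t'\hat\beta=O_p(\rho)$. □

Some restriction on dependence is needed. DGR do without one because the proof of their Lemma 6 bounds $E\|X_t'V_2\|^2$ by the largest entry of $D_2$, whereas this expectation equals $\operatorname{tr}D_2$. The following model satisfies all their assumptions and violates (1).

**Proposition 5.** *There is a bounded stationary one-factor model satisfying Assumptions 1, 2 and 4, with $\Psi=I/2$ and $\alpha=1$, and a path with $n\ge T\to\infty$, along which*

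$$
\liminf\ \Pr\Big(\min_{1\le t\le T+h}|X_t'\hat\beta-\gamma F_t|\ge\tfrac14T^{-1/4}\Big)\ge\tfrac13 .
$$

**Proof.** *Construction.* Let $f_t,v_t,z_t,u_{it}$ be independent uniform signs. For $k\ge1$ put $T_k=k+3$, $\varepsilon_k=T_k^{-1/4}$ and $\sigma_k^2=1-\varepsilon_k^2-\varepsilon_k^4$. Divide the predictors into groups $n_{k-1}<i\le n_k$, with $n_0=0$ and $n_k$ chosen below.

Each group $k$ carries a stationary vector $(\eta_{it})_i$ of independent uniform signs. At each date the whole vector is redrawn with probability $\varepsilon_k^4$ and is otherwise unchanged. These chains are independent of each other and of all other variables. For $i$ in group $k$, set

$$
\omega_{kt}=\varepsilon_kz_t+\varepsilon_k^2v_{t+h},\qquad
x_{it}=\frac{f_t+\eta_{it}\omega_{kt}+\sigma_ku_{it}}{\sqrt2},\qquad y_{t+h}=f_t+v_{t+h}.
$$

Assumptions 1 and 4 hold with $F_t=f_t$, $\gamma=1$, all loadings equal to $1/\sqrt2$, and $\Psi=I/2$.

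*Verification of Assumption 2.* Given the chains, the products $x_{it}x_{jt}$ and $x_{it}y_{t+h}$ are bounded and independent over time. Their averages thus have conditional variance $O(1/T)$. The conditional mean of $x_{it}^2$ is one. For $i\ne j$ in groups $k\le l$, the centered conditional means of the two products are

$$
\tfrac12(\varepsilon_k\varepsilon_l+\varepsilon_k^2\varepsilon_l^2)\,\eta_{it}\eta_{jt}
\qquad\text{and}\qquad \varepsilon_k^2\eta_{it}/\sqrt2 .
$$

Each is bounded by $\varepsilon_k^2$ and has lag-$m$ autocorrelation between $0$ and $(1-\varepsilon_k^4)^{|m|}$. Its time average has variance at most $\varepsilon_k^4\,(2/\varepsilon_k^4)/T=2/T$. So Assumption 2 holds for any choice of the $n_k$.

*Reduction to two regressors.* Take $(n,T)=(n_k,T_k)$ and drop the index $k$. Condition on the event that group $k$ is not redrawn at dates $2,\dots,T+h$. This event is independent of $f,v,z,u$, and its probability tends to $\exp(-1)>1/3$.

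Put $W_t=(f_t,\omega_t)'$. If $n\to\infty$ with $T$ and the earlier groups fixed, the law of large numbers gives

$$
2X_s'X_t/n\to W_s'W_t+\sigma^2\mathbf 1_{\{s=t\}},\qquad 1\le s,t\le T+h .
$$

Stack the sample in $X$, $W$ and $y$. The forecast equals $X_t'X'(XX'+n\sqrt T\,I)^{-1}y$, a continuous function of these normalized products. It therefore converges to

$$
W_t'\phi+\mathbf 1_{\{t\le T\}}\frac{\sigma^2}{\nu}(y_{t+h}-W_t'\phi),\qquad
\phi=(W'W+\nu I)^{-1}W'y,\quad \nu=2\sqrt T+\sigma^2. \tag{12}
$$

Choose $n_k\ge T_k$ recursively, so large that all $T+h$ forecasts lie within $1/T$ of (12) with conditional probability at least $1-1/T$.

*Size of the error.* Now let $k\to\infty$. Sample averages of products of two distinct signs among $f_t,v_{t+h},z_t$ are $O_p(\varepsilon^2)$. Dividing the two equations for $\phi$ by $T$ and by $T\varepsilon^2$ respectively gives

$$
(1+O(\varepsilon^2))\,\phi_1+O_p(\varepsilon^3)\,\phi_2=1+O_p(\varepsilon^2),
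$$

$$
O_p(\varepsilon)\,\phi_1+(3+O_p(\varepsilon))\,\phi_2=1+O_p(\varepsilon).
$$

Hence $\phi_1=1+O_p(\varepsilon^2)$ and $\phi_2=1/3+O_p(\varepsilon)$. By (12), uniformly in $1\le t\le T+h$,

$$
X_t'\hat\beta-f_t=\varepsilon z_t/3+O_p(\varepsilon^2).
$$

Since $|z_t|=1$ and $\varepsilon=T^{-1/4}$, the claim follows. □

## 7. Comparison with principal components

Let $G=\hat V_1\hat D_1^{-1}\hat V_1'$ be formed from the $r$ largest eigenvalues of $S$ and their eigenvectors, and let $\hat\beta_{PC}=GS_{Xy}$. The vector $b$ also gives a brief proof of Theorem 2 of DGR. We use Weyl's inequality: adding a symmetric matrix $L$ to a symmetric matrix moves each ordered eigenvalue by at most $\|L\|$. The bound on $Qb$ below is an elementary instance of the argument of Davis and Kahan (1970).

**Theorem 2.** *Under Assumptions 1, 2 and 4, at every date $t$ and along any path $n,T\to\infty$,*

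$$
|X_t'\hat\beta_{PC}-\gamma F_t|=O_p\big(T^{-1/2}+n^{-\alpha/2}\big).
$$

**Proof.** Write $S=\Lambda\Lambda'+L$ with $L=\Psi+N$. By Lemma 1, $\|L\|=O_p(\mu)$, so $\|L\|\le d/2$ with probability tending to one. On this event, let $Q=I-GS$, the projection on the remaining eigenvectors. Weyl's inequality gives $\|G\|\le2/d$ and $\|QS\|\le\|L\|$, whence $\|Q\Lambda\Lambda'\|\le2\|L\|$.

Since $b=\Lambda\Lambda'\cdot\Lambda(\Lambda'\Lambda)^{-2}\gamma'$, it follows that $\|Qb\|\le2\|L\|\,\|\gamma\|\,d^{-3/2}$. Also $S_{Xy}=Sb+e-Lb$ and $\|e\|=O_p(\lambda/\sqrt n)$. Therefore

$$
\|\hat\beta_{PC}-b\|=\|G(e-Lb)-Qb\|=O_p(\mu n^{-3/2}).
$$

As $\|X_t\|=O_p(\sqrt n)$, the error $X_t'(\hat\beta_{PC}-b)+\xi_t'b$ is $O_p(\mu/n+n^{-\alpha/2})$, which is the stated rate. □

## 8. Conclusions

The ridge rate follows from identity (9), evaluated at the comparison vector and at the estimator. Under the factor-model assumptions of DGR, ridge and PC regression satisfy the same bound at a new observation. They continue to do so in sample and at the forecast origin under weak dependence. Without such a condition, PC regression keeps its rate, while the ridge error can be of order $T^{-1/4}$.
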